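# When Can Stochastic Dominance Under Bayesian Learning Be Verified?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A person who samples from an unknown distribution holds a prior over distributions and revises it as observations arrive. Bikhchandani, Segal and Sharma (1992), henceforth BSS, say that a prior $F$ dominates a prior $G$ by Bayes' first-order stochastic dominance if, after every sample, the forecast of the next observation under $F$ stochastically dominates the forecast under $G$. This definition consists of infinitely many inequalities. Their aim was to replace it by an equivalent condition that can be checked on the priors.

They achieved this for priors on finitely many lotteries when there are two outcomes, or when the lotteries form a chain of one of three special types. For unordered lotteries they gave sufficient conditions, which require the ratio of the priors to be the same at any two lotteries that cannot be ranked. If there are three or more outcomes and no lottery is ruled out, this requirement forces $F=G$. It therefore says nothing about the Dirichlet priors used in search theory (Rothschild (1974)) and in bandit problems (Clayton and Berry (1985)).

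Two examples with outcomes $x_1<x_2<x_3$ show what a criterion has to accommodate. First let $G$ be uniform over all lotteries $(p_1,p_2,p_3)$, and let $F$ be uniform over those with $p_1\le p_2\le p_3$. The prior $F$ allows $(0.2,0.3,0.5)$ and excludes the better lottery $(0.2,0.1,0.7)$. Nevertheless, as we shall see, $F$ dominates $G$ after every sample.

Next let $G$ have density proportional to $1+p_2$. The probability of drawing $x_1$ is $7/30$ after one observation of $x_2$, and it rises to $6/25$ if the observation is $x_3$ instead. The two posteriors have density ratio proportional to $p_3/p_2$, and yet the better observation does not give the better forecast.

We find the exact criterion for a natural class of priors, and we prove that no criterion can be checked in general. Let $G$ have a density and full support, and let $F$ be arbitrary. If $F$ dominates $G$, then $F$ has a density with respect to $G$, and this density increases in the *likelihood ratio order on lotteries*. The converse holds for all $F$ if and only if higher observations are always good news under $G$. In that case the two notions of dominance defined by BSS coincide. Among smooth priors, we identify those with the good news property by a local condition on the density. They include all Dirichlet priors.

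Without this property the problem is undecidable. We exhibit a mixture $G$ of two Dirichlet priors such that no algorithm decides whether a given finite mixture of Dirichlet priors dominates $G$. All parameters are integers and all weights are rational. Undecidability also occurs in the finite model of BSS, with three outcomes and six fixed lotteries that are completely ordered by stochastic dominance.

Berry and Fristedt (1985) studied the order for two outcomes. Clayton and Berry (1985) and Yu (2011) compare Dirichlet priors with one another. The usual tools for multivariate comparisons are the inequalities of Fortuin, Kasteleyn and Ginibre (1971) and Holley (1974); see Karlin and Rinott (1980) and Whitt (1982). These rest on log-supermodularity, whereas the multinomial likelihood is log-submodular in the order that matters here. Ackerman, Freer and Roy (2019) show that conditioning can be noncomputable. In our undecidability results every forecast is easy to compute, and it is the comparison over all samples that cannot be decided. Hatami and Norine (2011) used Hilbert's tenth problem in a similar spirit for inequalities between subgraph densities.

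Section 2 gives the criterion, and Section 3 describes the smooth priors for which it is exact. Section 4 contains the impossibility theorems, and Section 5 treats search and bandit problems. Proofs are in Appendix I, except for the six-lottery construction, which is in Appendix II.

## 2 A Criterion for Bayes' First-Order Stochastic Dominance

The outcomes are $x_1<\dots<x_M$. Let $\Delta=\{p\in\mathbb R^M: p_j>0,\ \sum p_j=1\}$ be the set of lotteries, with closure $\bar\Delta$. For $v\in\mathbb R^M$ put $|v|=\sum|v_j|$ and $S_k(v)=\sum_{j>k}v_j$, where $1\le k<M$.

Write $p\ge_{st}q$ if $S_k(p)\ge S_k(q)$ for all $k$. Write $p\ge_{lr}q$ if $p_j/q_j$ is nondecreasing in $j$. A function is *st-monotone* or *lr-monotone* if it is nondecreasing in the corresponding order. Since $p\ge_{lr}q$ implies $p\ge_{st}q$, every st-monotone function is lr-monotone. All sets and functions are Borel.

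A *prior* is a probability measure on $\Delta$. A *sample* is a vector $T=(t_1,\dots,t_M)$ of nonnegative integers, and $e_j$ is the sample consisting of one observation of $x_j$. With $p^T=\prod p_j^{t_j}$ and $m_F(T)=\int p^T\,dF$, the posterior and the forecast are

$$F(T)(dp)=\frac{p^T\,F(dp)}{m_F(T)},\qquad \pi^F_j(T)=\int p_j\,dF(T)=\frac{m_F(T+e_j)}{m_F(T)}.\tag{2.1}$$

The notions in the next two definitions are taken from BSS.

**Definition 1:** $F\succeq_1G$ if $\pi^F(T)\ge_{st}\pi^G(T)$ for all $T$. $F\succeq_2G$ if $\int U\,dF(T)\ge\int U\,dG(T)$ for all $T$ and all bounded st-monotone $U$.

Taking $U=S_k$ shows that $\succeq_2$ implies $\succeq_1$. BSS show that the converse fails in general.

**Definition 2:** $G$ is *increasing* if $G(e_{j+1})\succeq_1G(e_j)$ for all $j<M$.

Thus raising one observation in a sample raises the forecast. Posteriors of an increasing prior are increasing. The Dirichlet prior $\mathrm{Dir}(a)$, with density proportional to $\prod p_j^{a_j-1}$, is increasing because its forecast is $(a+T)/|a+T|$.

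Call a prior *diffuse* if it has a Lebesgue density and gives positive probability to every nonempty open subset of $\Delta$. No smoothness is assumed. Consider the condition

$$F\text{ has an lr-monotone density with respect to }G.\tag{2.2}$$

In the coordinates $\eta_k=\log(p_{k+1}/p_k)$, the order $\ge_{lr}$ is the coordinatewise order on $\mathbb R^{M-1}$. So if the density $h$ is continuously differentiable, (2.2) consists of the $M-1$ inequalities $D_kh\ge0$, where

$$D_kh\equiv\frac{\partial h}{\partial\eta_k}=\sum_jp_j\big(1_{\{j>k\}}-S_k(p)\big)\frac{\partial h}{\partial p_j}.\tag{2.3}$$

**Theorem 1:** *Let $G$ be diffuse and let $F$ be any prior. If $F\succeq_1G$, then (2.2) holds.*

The idea is that, under dominance, the Bayes factor of $F$ against $G$ rises on average whenever the next observation is drawn from a lottery that is lr-above $G$'s forecast. Such draws can steer the sample frequencies from any lottery to any strictly lr-higher one.

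The main result of this section determines when the condition is also sufficient.

**Theorem 2:** *For a diffuse prior $G$, these three properties are equivalent:*

(i) *$G$ is increasing;*

(ii) *$F\succeq_1G$ for every $F$ satisfying (2.2);*

(iii) *$F\succeq_2G$ for every $F$ satisfying (2.2).*

**Corollary 1:** *Let $G$ be diffuse and increasing, and let $F$ be any prior. Then*
$$F\succeq_1G\iff F\succeq_2G\iff(2.2).$$

Reversing the order of the outcomes preserves Definition 2. Hence, for the same $G$, each of $G\succeq_1F$ and $G\succeq_2F$ is equivalent to $F$ having an lr-nonincreasing density with respect to $G$.

In the first example of the Introduction, the density is a multiple of the indicator of $\{\eta\ge0\}$, so Corollary 1 applies. In the second example, the posteriors $G(e_3)$ and $G(e_2)$ satisfy (2.2) but are not ordered.

Theorem 2 can also be read as a correlation inequality. Under a diffuse increasing prior, a bounded lr-monotone function and a bounded st-monotone function have nonnegative covariance. The use of two different orders is essential: under a Dirichlet prior, the lr-monotone functions $\eta_1$ and $\eta_2$ are negatively correlated.

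## 3 Increasing Priors

Definition 2 itself refers to all samples. We now replace it by a condition on the prior. Consider densities proportional to

$$e^{V(p)}\prod_jp_j^{a_j-1},\tag{3.1}$$

where $a_j>0$ and $V$ is continuously differentiable on a neighborhood of $\bar\Delta$. This class is closed under updating (see Feng (2014)). It contains every density that is positive and continuously differentiable on $\bar\Delta$.

**Theorem 3:** *The prior (3.1) is increasing if and only if, for every $k$,*

$$p\ge_{st}q\ \text{ and }\ S_k(p)=S_k(q)\quad\Longrightarrow\quad D_kV(p)\ge D_kV(q).\tag{3.2}$$

Condition (3.2) does not involve $a$, and it is preserved when two functions $V$ are added. It always holds if $M=2$, which is why no such condition appears in the theory for two outcomes.

For example, $V=\log(1+p_M)$ gives $D_kV=(1-S_k)\,p_M/(1+p_M)$, which satisfies (3.2). On the other hand, $V=\log(1+p_2)$ gives $D_1V=p_1p_2/(1+p_2)$. When $M\ge3$, this falls as probability moves from $x_2$ to $x_3$, so (3.2) fails.

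A *rational Dirichlet mixture* is a finite mixture, with rational weights, of Dirichlet priors with positive integer parameters. Its density is a polynomial with rational coefficients. For two such priors, (2.2) is a finite system of polynomial inequalities on $\Delta$. The decidability of elementary real algebra (Tarski (1951)) gives the following.

**Corollary 2:** *If $G$ is an increasing rational Dirichlet mixture, there is an algorithm that decides, for any rational Dirichlet mixture $F$, whether $F\succeq_1G$ and whether $F\succeq_2G$.*

## 4 Impossibility of a General Criterion

One might hope that some further verifiable condition, added to (2.2), would cover the priors that are not increasing. There is no such condition.

**Theorem 4:** *Let $M=11$, and let $G$ have density proportional to $p_2^2(1+p_2)$. For every recursively enumerable set $W$ of nonnegative integers there is a computable sequence $F_0,F_1,\dots$ of rational Dirichlet mixtures such that*
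$$F_i\succeq_1G\iff F_i\succeq_2G\iff i\notin W.$$
*Hence neither $F\succeq_1G$ nor $F\succeq_2G$ is decidable for rational Dirichlet mixtures $F$.*

This $G$ is a mixture of two Dirichlet priors. If its factor $1+p_2$ is deleted, or replaced by $1+p_{11}$, the problem becomes decidable by Corollary 2.

Since forecasts can be computed exactly, Theorem 4 implies that there is no computable bound on the size of the first sample at which dominance fails. It also implies that any sound, recursively axiomatized theory leaves some true statement $F\succeq_1G$ unproved.

We next return to finite supports. A real number is *computable* if an algorithm approximates it to any prescribed accuracy.

**Theorem 5:** *Let $M=3$. There are lotteries $X_1\le_{st}X_2\le_{st}\dots\le_{st}X_6$ with computable probabilities, and a noncomputable number $r>0$, with the following property. Let $G$ give these lotteries the weights $(\frac12,0,0,\frac12,0,0)$. For $w>0$, let $F_w$ give them weights proportional to $(0,4,w,0,4,1)$. Then*
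$$F_w\succeq_1G\iff F_w\succeq_2G\iff w\le r.$$
*Hence no algorithm decides either relation from the rational weights of two priors on these six lotteries.*

For two outcomes BSS decide dominance by finitely many inequalities between the weights, so three outcomes is the least possible. Theorem 5 also shows that their restriction to special chains cannot be dropped at the price of a more elaborate test.

We do not settle the case of finite supports with rational lottery probabilities, or the least number of outcomes possible in Theorem 4.

## 5 Applications

Consider a decision-maker who acts sequentially and may randomize. Some actions reveal the next term of a sequence $y_1,y_2,\dots$ drawn from the unknown lottery. All other random elements are independent of this sequence.

Call the problem *monotone* if the payoff is bounded above and, with the actions and other random elements held fixed, nondecreasing in each $y_n$. Examples are search for a high wage, with or without recall, and a discounted bandit with independent arms and bounded rewards, one arm of which yields the $y_n$. Let $v(F)$ be the supremum of expected payoffs under the prior $F$.

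**Theorem 6:** *Let $G$ be diffuse and increasing. Then $v(F(T))\ge v(G(T))$ for every sample $T$ and every monotone problem if and only if (2.2) holds. For payoffs that are nonincreasing in each $y_n$, the same is true with the inequality reversed.*

The step from $\succeq_1$ to the value of search, when one prior is increasing, is due to Bikhchandani and Sharma (1996). What Theorem 6 adds is an exact condition on the priors. For instance, suppose a buyer with a Dirichlet prior over prices learns that higher prices are more frequent than lower ones. Then her optimal expected cost weakly rises, whatever prices she has already seen and whatever her sampling cost.

## Appendix I: Proofs

We write $E_T$, $\mathrm{Var}_T$ and $\mathrm{Cov}_T$ for moments under $G(T)$. The first lemma is a variant of the uniform consistency theorem of Diaconis and Freedman (1990).

**Lemma A.1:** *Suppose $G$ gives positive probability to every nonempty open subset of $\Delta$. For each $\rho>0$ and each $k$, uniformly in $T$ as $n=|T|\to\infty$,*
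$$\frac{G(T)\{p:|p-T/n|>\rho\}}{\mathrm{Var}_T(S_k)}\to0 .$$
*In particular, $E_T\phi-\phi(T/n)\to0$ uniformly in $T$ for each continuous $\phi$ on $\bar\Delta$.*

**Proof of Lemma A.1:** Put $\gamma=\rho^2/8$. For $\theta\in\bar\Delta$, the set $B_\theta=\{p\in\Delta:p_j>e^{-\gamma}\theta_j\ \forall j\}$ is open and nonempty. The integral
$$\int_{B_\theta}\int_{B_\theta}\big(S_k(p)-S_k(q)\big)^2\,dG\,dG$$
is positive, and it is lower semicontinuous in $\theta$ by Fatou's lemma. It is therefore at least some $c>0$ on $\bar\Delta$. This also gives $G(B_\theta)\ge c$.

Take $\theta=T/n$. On $B_\theta$ we have $p^T\ge e^{-\gamma n}\theta^T$. Everywhere we have $p^T\le\theta^Te^{-n|p-\theta|^2/2}$, by Pinsker's inequality. Hence $ce^{-\gamma n}\theta^T\le m_G(T)\le\theta^T$. The numerator is thus at most $c^{-1}e^{-3\gamma n}$, and the denominator is at least $\frac c2e^{-2\gamma n}$. ■

**Proof of Theorem 1:** Each forecast of $(F+G)/2$ is a convex combination of the forecasts of $F$ and $G$, so this prior also dominates $G$. If it satisfies (2.2), so does $F$. We may therefore assume that $F$ has full support. Write $q\ll p$ if $\eta_k(q)<\eta_k(p)$ for all $k$.

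*Step 1.* Let $R(T)=m_F(T)/m_G(T)$. By (2.1),

$$R(T+e_j)/R(T)=\pi_j^F(T)/\pi_j^G(T).\tag{A.1}$$

If $r\ge_{lr}\pi^G(T)$, then $f_j=r_j/\pi_j^G(T)$ is nondecreasing in $j$. Hence

$$\sum_jr_jR(T+e_j)=R(T)\sum_jf_j\pi_j^F(T)\ge R(T)\sum_jf_j\pi^G_j(T)=R(T).\tag{A.2}$$

*Step 2.* Let $A,B\subset\Delta$ be compact, with $q\ll p$ for all $q\in A$ and $p\in B$. We claim that for some integer $\lambda\ge2$, as $n\to\infty$,

$$R(T)\le(1+o(1))\,R(T')\tag{A.3}$$

uniformly over samples $T=nq$ and $T'=\lambda np$ with $q\in A$ and $p\in B$.

Choose a compact neighborhood $B'\subset\Delta$ of $B$ that is still above $A$ in the sense of $\ll$. Choose $\lambda$ so large that $r^*=p+(p-q)/(\lambda-1)$ always lies in $B'$. Then $T'-T=Nr^*$ is a sample of size $N=(\lambda-1)n$.

Add these $N$ observations to $T$ in uniformly random order. Let $T_i$ be the sample after $i$ additions. Given the past, the next addition has distribution $r^i=(T'-T_i)/(N-i)$, and

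$$\frac{T_i}{n+i}=\frac{nq+ir^*}{n+i}+\frac{N-i}{n+i}\,(r^*-r^i).\tag{A.4}$$

The pairs $(bq+(1-b)r,\ r)$ with $q\in A$, $r\in B'$ and $1/\lambda\le b\le1$ form a compact subset of the open set $\{(x,y):x\ll y\}$. By (A.4) and Lemma A.1, there is therefore an $\varepsilon>0$, independent of $T$ and $T'$, such that for large $n$,
$$|r^i-r^*|\le\varepsilon\quad\Longrightarrow\quad\pi^G(T_i)\ll r^i.$$
Let $\tau$ be the first $i<N$ with $|r^i-r^*|>\varepsilon$, and let $\tau=N$ if there is none. By (A.2), the process $R(T_i)$ stopped at $\tau$ is a submartingale. Thus $R(T)\le E\,R(T_\tau)$.

All frequencies in all the $T_i$ are at least $\min_jq_j/\lambda$, which is bounded away from zero on $A$. Applying Lemma A.1 to both priors, the ratios (A.1) at these samples are at least $e^{-\delta_n}$, where $0<\delta_n\to0$ uniformly. Hence $R(T_\tau)\le e^{\delta_n(N-\tau)}R(T')$.

Finally, $r^{N-L}$ is the frequency vector of $L$ draws without replacement from a population with frequencies $r^*$. By Hoeffding (1963, Section 6), each coordinate deviates from its mean by more than $x$ with probability at most $2e^{-2Lx^2}$. Therefore
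$$E\,e^{\delta_n(N-\tau)}\le1+2M\sum_{L\ge1}\big(e^{\delta_nL}-1\big)e^{-2L\varepsilon^2/M^2}\to1,$$
which proves (A.3).

*Step 3.* The probability of the counts $T$ under $F$ is $R(T)$ times their probability under $G$. Let $\phi,\psi\ge0$ be continuous and vanish outside $A$ and $B$ respectively. Multiply (A.3) by $\phi(T/n)\,\psi(T'/(\lambda n))$ and by the probabilities of $T$ and $T'$ under $G$, and sum over $T$ and $T'$. The law of large numbers gives
$$\int\phi\,dF\int\psi\,dG\le\int\phi\,dG\int\psi\,dF.$$
By approximation, for every $z\in\Delta$ and all Borel sets $A\subset\{q:q\ll z\}$ and $B\subset\{p:z\ll p\}$,

$$F(A)G(B)\le G(A)F(B).\tag{A.5}$$

Let $Z$ be a countable dense subset of $\Delta$. The sets $\{q:q\ll z\}$, $z\in Z$, cover $\Delta$, and $G\{p:z\ll p\}>0$. So (A.5) shows that $F$ has a density $h_0$ with respect to $G$.

Let $h(z)$ be the $G$-essential supremum of $h_0$ on $\{q:q\ll z\}$. This function is lr-monotone and lower semicontinuous. By (A.5) it is finite, and $h_0\ge h(z)$ almost surely on $\{p:z\ll p\}$. Consequently, for $G$-almost every $p$,
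$$\sup_{z\in Z,\ z\ll p}h(z)\ \le\ h_0(p)\ \le\inf_{z\in Z,\ p\ll z}h(z).$$
The two bounds are the one-sided limits of $h$ at $p$ along the line in direction $(1,\dots,1)$ in the coordinates $\eta$. They equal $h(p)$ at all but countably many points of each such line. Since $G$ has a Lebesgue density, Fubini's theorem gives $h_0=h$ almost surely. ■

The next lemma uses the standard sequential coupling (see Kamae, Krengel and O'Brien (1977)).

**Lemma A.2:** *If $G$ is increasing and $F\succeq_1G$, then $F\succeq_2G$.*

**Proof of Lemma A.2:** Generate observations $y_n$ under $F$ and $y'_n$ under $G$ by applying the quantile functions of the two current forecasts to the same uniform variable, drawn independently at each date. Let $T_n$ and $T_n'$ be the counts. If $y_i\ge y_i'$ for $i\le n$, then
$$\pi^F(T_n)\ge_{st}\pi^G(T_n)\ge_{st}\pi^G(T'_n),$$
so $y_{n+1}\ge y'_{n+1}$. The limiting frequencies of the two sequences are therefore ordered by $\ge_{st}$, and their laws are $F$ and $G$. Thus $\int U\,dF\ge\int U\,dG$ for bounded st-monotone $U$. The same argument applies to $F(T)$ and $G(T)$. ■

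**Lemma A.3:** *Let $G$ be increasing. Fix $T$ and put $\pi=\pi^G(T)$.*

(a) *If $U$ is bounded and st-monotone, then $\mathrm{Cov}_T(U,S_k)\ge0$ for all $k$.*

(b) *If $h$ is differentiable and lr-monotone, and $\ell$ is its tangent affine function at $\pi$, then $\mathrm{Cov}_T(\ell,S_k)\ge0$ for all $k$.*

(c) *If $h$ is bounded and $\mathrm{Cov}_{T+e_j}(h,S_k)\ge0$ for all $j$ and $k$, then $\mathrm{Cov}_T(h,S_k)\ge0$ for all $k$.*

**Proof of Lemma A.3:** For bounded $g$ and $f\in\mathbb R^M$, Bayes' rule gives

$$\mathrm{Cov}_T(g,f\cdot p)=\sum_j\pi_jf_j\big(E_{T+e_j}g-E_Tg\big).\tag{A.6}$$

The right side is the covariance of $f_j$ and $E_{T+e_j}g$ when $j$ has distribution $\pi$.

(a) By Lemma A.2, $E_{T+e_j}U$ is nondecreasing in $j$. So is $f_j=1_{\{j>k\}}$. Two nondecreasing functions of $j$ have nonnegative covariance.

(b) Put $u_j=E_{T+e_j}S_k-E_TS_k$. This is nondecreasing in $j$, and $\sum\pi_ju_j=0$. For small $\delta>0$, the lottery with coordinates $\pi_j(1+\delta u_j)$ is thus lr-above $\pi$. If $f$ is the gradient of $h$ at $\pi$, it follows that $\sum f_j\pi_ju_j\ge0$. By (A.6) with $g=S_k$, this sum is $\mathrm{Cov}_T(\ell,S_k)$.

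(c) Put $C(f)=\mathrm{Cov}_T(h,f\cdot p)$ and $(Kf)_j=f\cdot\pi^G(T+e_j)$. Conditioning on the next observation and using (A.6),
$$C(f)=\sum_j\pi_j\,\mathrm{Cov}_{T+e_j}(h,f\cdot p)+C(Kf).$$
Let $f$ be nondecreasing. Then $f\cdot p$ is a constant plus a nonnegative combination of the $S_k$, so $C(f)\ge C(Kf)$. Also $Kf$ is nondecreasing, because $G$ is increasing. Hence $C(f)\ge C(K^mf)$ for all $m$. Since $K$ is a stochastic matrix with positive entries, $K^mf$ converges to a constant vector, and $C(K^mf)\to0$. ■

**Proof of Theorem 2:** Clearly (iii) implies (ii). By Lemma A.2, (i) and (ii) together imply (iii). It remains to show that (i) and (ii) are equivalent.

Assume (ii). Apply it to the density proportional to $\min\{p_{j+1}/p_j,\,m\}$ at the sample $T+e_j$, and let $m\to\infty$. This gives $\pi^G(T+e_{j+1})\ge_{st}\pi^G(T+e_j)$, which is (i).

Now assume (i). If $dF=h\,dG$, then
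$$S_k(\pi^F(T))-S_k(\pi^G(T))=\mathrm{Cov}_T(h,S_k)/E_Th.$$
So we must show, for integrable lr-monotone $h\ge0$, that

$$\mathrm{Cov}_T(h,S_k)\ge0\qquad\text{for all }T\text{ and }k.\tag{A.7}$$

*Step 1.* Suppose $h$ is continuously differentiable on a neighborhood of $\bar\Delta$. Regard it as a function of the affine coordinates $S_1,\dots,S_{M-1}$, and put $\sigma=\sum_lS_l$. Fix $\varepsilon>0$. Choose $\rho$ so that each partial derivative of $h$ changes by at most $\varepsilon$ between points at distance at most $2\rho$.

For a sample $T$ let $B=\{p\in\Delta:|p-T/|T||\le\rho\}$, a convex set. By Lemma A.1, $\pi^G(T)\in B$ for all sufficiently large samples. Let $\ell$ be the tangent affine function of $h$ at $\pi^G(T)$, and put $g=h-\ell+\varepsilon\sigma$. The partial derivatives of $g$ lie in $[0,2\varepsilon]$ on $B$. Therefore
$$U(p)=\inf_{q\in B}\Big[g(q)+2\varepsilon\sum_l\big(S_l(p)-S_l(q)\big)^+\Big]$$
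equals $g$ on $B$. Moreover $U$ is continuous and st-monotone on $\Delta$, and $|g-U|\le C$ for a constant $C$ independent of $T$.

Write $h+2\varepsilon\sigma=\ell+U+\varepsilon\sigma+(g-U)$. Apply Lemma A.3(b) to $\ell$, and Lemma A.3(a) to $U$ and to each $S_l$ with $l\ne k$. We obtain
$$\mathrm{Cov}_T(h+2\varepsilon\sigma,S_k)\ \ge\ \varepsilon\,\mathrm{Var}_T(S_k)-C\,G(T)(\Delta\setminus B).$$
By Lemma A.1, the right side is nonnegative for all $k$ and all sufficiently large samples. By Lemma A.3(c) and backward induction on the sample size, the left side is nonnegative for every sample. Letting $\varepsilon\to0$ gives (A.7).

*Step 2.* For $\delta\ge0$ put
$$\omega_k^\delta(p)=\frac{p_{k+1}+\delta S_k(p)}{p_k+p_{k+1}+\delta}.$$
This is $S_k$ evaluated at the lottery proportional to $p_j(\delta+1_{\{j=k\text{ or }k+1\}})$. Reweighting preserves $\ge_{lr}$, so $\omega^\delta_k$ is lr-monotone. For $\delta>0$ it is smooth on a neighborhood of $\bar\Delta$. By Step 1 and bounded convergence, (A.7) holds for $h=H\circ\omega^0$ whenever $H$ is smooth and coordinatewise nondecreasing on $\mathbb R^{M-1}$.

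The map $\omega^0$ is a homeomorphism of $\Delta$ onto $(0,1)^{M-1}$ that carries $\ge_{lr}$ to the coordinatewise order. For compact $A$, the indicator of the closed set $A+\mathbb R_+^{M-1}$ is a bounded pointwise limit of functions $H$ as above. (Average its values at $x+y$ against a smooth density for $y$ on $(0,1/m)^{M-1}$.) By inner regularity, (A.7) then holds for the indicator of every lr-upper set. The general case follows from $h=\int_0^\infty1_{\{h>c\}}\,dc$. ■

The next proof combines the integration by parts of Diaconis and Ylvisaker (1979) with Holley's (1974) method of coupling Markov chains.

**Proof of Theorem 3:** Fix $V$, and write $G_a$ for the prior (3.1) and $\pi^a$ for its forecast. In the coordinates $\eta$, the posterior $G_a(T)$ has density proportional to $p^{a+T}e^V$. The derivative of its logarithm with respect to $\eta_k$ is the bounded function
$$S_k(a+T)-|a+T|\,S_k(p)+D_kV(p).$$
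An integrable derivative of an integrable function on $\mathbb R^{M-1}$ has integral zero. Hence

$$|a+T|\,S_k(\pi^a(T))=S_k(a+T)+\int D_kV\,dG_a(T).\tag{A.8}$$

By Lemma A.1, the last term is $D_kV(T/|T|)+o(1)$, uniformly in $T$.

*Necessity.* Let $p$ and $q$ be as in (3.2). Define samples $T,T'$ of size $n$ by $S_l(T)=\lfloor nS_l(p)\rfloor$ and $S_l(T')=\lfloor nS_l(q)\rfloor$. Then $T$ is obtained from $T'$ by raising observations, so $\pi^a(T)\ge_{st}\pi^a(T')$. Since $S_k(T)=S_k(T')$, letting $n\to\infty$ in (A.8) gives (3.2).

*Sufficiency.* Since $G_a(T)=G_{a+T}$, it is enough to prove that $\pi^a(0)\ge_{st}\pi^b(0)$ whenever $|a|=|b|$ and $S_k(a)\ge S_k(b)$ for all $k$. By continuity we may assume that all these inequalities are strict. Condition (3.2) extends to $\bar\Delta$ by continuity. So by (A.8) we can fix $n$ such that, for samples $T,T'$ of size $n$,

$$T/n\ge_{st}T'/n\ \text{ and }\ S_k(T)=S_k(T')\quad\Longrightarrow\quad S_k(\pi^a(T))\ge S_k(\pi^b(T')).\tag{A.9}$$

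Consider the following Markov chain on samples of size $n+1$. Delete the $i$th smallest observation, with $i$ uniform, and add a draw from the forecast based on the remaining $n$. This chain is irreducible and aperiodic. By exchangeability, its stationary law is the law of a sample of size $n+1$ under the prior.

Run the chains for $G_a$ and $G_b$ from the same state, using the same $i$ and the same uniform variable for the quantile draws. The first sample stays above the second, order statistic by order statistic. Indeed, deletion preserves this order. If after deletion $S_k(T)>S_k(T')$, one addition cannot reverse the inequality. If $S_k(T)=S_k(T')$, then by (A.9) the second draw exceeds $x_k$ only if the first does.

The stationary expectations of $S_k$ are therefore ordered. They equal $(n+1)S_k(\pi^a(0))$ and $(n+1)S_k(\pi^b(0))$. ■

**Proof of Theorem 4:** We use Matiyasevich's nine unknowns theorem (see Jones (1982)). It states that there is a polynomial $Q$ with integer coefficients such that $i\in W$ if and only if $Q(i,\tau_2,\dots,\tau_{10})=0$ has a solution in nonnegative integers. Fix $i$ and put $P=Q(i,\cdot)^2-1$. Then $i\notin W$ if and only if $P\ge0$ at all nonnegative integer points.

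*Step 1: construction.* In $\mathbb R^{10}$ let
$$\alpha=(1,\dots,1,3),\qquad\beta=(3,1,\dots,1),\qquad\gamma=(2,1,\dots,1,2).$$
Each has sum $12$. Write $(x)_m=x(x+1)\cdots(x+m-1)$, and take a positive integer $d>\deg P$. We can compute rational numbers $c_m$, indexed by $m=(m_2,\dots,m_{10})$ with $|m|<d$, such that
$$P=\sum_mc_m\prod_{j=2}^{10}(\alpha_j+\tau_j)_{m_j}.$$
Define the homogeneous polynomial
$$\phi(z_1,\dots,z_{10})=\sum_m\frac{c_m}{(d-|m|)!}\,z_1^{d-|m|}\prod_{j=2}^{10}z_j^{m_j}.$$
Let $C$ be a positive integer at least as large as the sum of the absolute values of its coefficients. On the simplex, $|\phi|\le Cz_1$ and $|D_k\phi|\le dC$.

Put $\varepsilon=1/(2dC)$, and let $F=F_i$ have density proportional to
$$p_{11}^2\big(1+3p_2+\varepsilon\,\phi(p_2,\dots,p_{11})\big).$$
Replacing $1$ by $(\sum p_j)^d$ turns this into a polynomial with nonnegative rational coefficients. So $F$ is a rational Dirichlet mixture, computable from $i$.

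Write $p=(1-s,\,sz)$, with $0<s<1$ and $z$ in the simplex of $\mathbb R^{10}$. Write $T=(t_1,\tau)$, with $\tau=(\tau_1,\dots,\tau_{10})$ and $n=|\tau|$. Put $\nu(ds)=(1-s)^{t_1}s^{n+11}\,ds$. Then

$$\begin{aligned}F(T)&\propto\big(1+3sz_1+\varepsilon s^d\phi(z)\big)\ \nu(ds)\ \mathrm{Dir}(\alpha+\tau)(dz),\\G(T)&\propto(1+sz_1)\ \nu(ds)\ \mathrm{Dir}(\beta+\tau)(dz).\end{aligned}\tag{A.10}$$

*Step 2: the law of $s$.* Let $\mu$ be the expectation of $\phi$ under $\mathrm{Dir}(\alpha+\tau)$. Under $\mathrm{Dir}(a)$, a monomial $z^m$ has expectation $\prod_j(a_j)_{m_j}/(|a|)_{|m|}$. Hence

$$|\mu|\le C\,\frac{\tau_1+1}{n+12},\qquad\text{and}\qquad\mu=\frac{P(\tau_2,\dots,\tau_{10})}{(n+12)_d}\quad\text{if }\tau_1=0.\tag{A.11}$$

Put $c=(\tau_1+3)/(n+12)<1$ and $\delta=2\tau_1/(n+12)$. By (A.10), the ratio of the densities of $s$ under $F(T)$ and $G(T)$ is proportional to
$$1+\frac{\delta s+\varepsilon\mu s^d}{1+cs}.$$
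Its derivative has the sign of

$$\delta+\varepsilon\mu\,s^{d-1}\big(d+(d-1)cs\big).\tag{A.12}$$

If $\tau_1\ge1$, then $|\mu|\le C\delta$ by (A.11), so (A.12) is nonnegative. If $\tau_1=0$, then (A.12) has the sign of $P(\tau_2,\dots,\tau_{10})$.

Suppose $i\in W$. For some sample the density ratio is then strictly decreasing, so the mean of $s=S_1(p)$ is strictly smaller under $F(T)$ than under $G(T)$. Thus $F\not\succeq_1G$.

Suppose instead that $i\notin W$. Then the density ratio is nondecreasing for every $T$, so $s$ is stochastically larger under $F(T)$ than under $G(T)$. We show that this implies $F\succeq_2G$.

*Step 3: the law of $z$ given $s$.* With respect to $\mathrm{Dir}(\gamma+\tau)$, the conditional densities of $z$ under $F(T)$ and $G(T)$ are proportional to
$$h_F=\frac{z_{10}}{z_1}\big(1+3sz_1+\varepsilon s^d\phi\big),\qquad h_G=\frac{z_1}{z_{10}}(1+sz_1).$$
The function $h_G$ is lr-nonincreasing. The function $h_F$ is lr-monotone, since
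$$D_kh_F=\frac{z_{10}}{z_1}\Big(1+3sz_1\big(1-S_k(z)\big)+\varepsilon s^d(\phi+D_k\phi)\Big)\ge0.$$

Let $U$ be bounded and st-monotone on $\Delta$. Then $U(1-s,sz)$ is nondecreasing in $s$ and st-monotone in $z$. Let $\bar U(s)$ be its average over $z$ under $\mathrm{Dir}(\gamma+\tau)$. We have
$$\int U\,dF(T)\ \ge\int\bar U\,dF(T)\ \ge\int\bar U\,dG(T)\ \ge\int U\,dG(T).$$
The outer inequalities come from Corollary 1 and its reversed form, applied conditionally on $s$ to the increasing prior $\mathrm{Dir}(\gamma+\tau)$. The middle one comes from Step 2. Thus $F\succeq_2G$.

Undecidability follows by taking $W$ to be the halting set. ■

**Proof of Theorem 6:** The problems with payoff $1_{\{y_1>x_k\}}$, or its negative, show that either ordering of values implies $F\succeq_1G$. Theorem 1 then gives (2.2).

Conversely, (2.2) implies $F\succeq_1G$ by Theorem 2, so the coupling in Lemma A.2 is available. A decision-maker facing $F$ can carry it out as she goes. On seeing $y_n$, she draws a number uniformly from the interval that her current quantile function maps to $y_n$. These numbers are independent and uniform on $(0,1)$. From them she computes a sequence $y'_n\le y_n$ that has the law of the observations under $G$.

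She can now follow any strategy designed for $G$, using $y'_n$ in place of $y_n$, and earn at least as much. Hence $v(F)\ge v(G)$. The same argument applies to $F(T)$ and $G(T)$. For nonincreasing payoffs, a decision-maker facing $G$ constructs $y_n$ from $y_n'$ in the same way. ■

## Appendix II: Six Lotteries over Three Outcomes

**Proof of Theorem 5:**

*Step 1: the lotteries.* For $\xi$ near $1$, define $a$, $u$ and $v$ by
$$1-a=16^\xi(1-16a),\qquad\tfrac79\,v=4au,\qquad\tfrac29(1-v)=4^{-\xi}(1-a)(1-u).$$
At $\xi=1$ the unique solution is $a=1/17$, $u=7/90$, $v=2/85$. Near $\xi=1$ the solution depends continuously and computably on $\xi$.

Put $X(s,z)=(1-s,\ s(1-z),\ sz)$. Let $X_1,\dots,X_6$ be
$$X(\tfrac1{100},u),\quad X(\tfrac1{100},\tfrac79),\quad X(\tfrac1{100},\tfrac89),\quad X(\tfrac12,v),\quad X(\tfrac12,a),\quad X(\tfrac12,16a).$$
At $\xi=1$ these lie in $\Delta$. Along the list $S_1$ is nondecreasing and $S_2$ is strictly increasing. The same is therefore true for $\xi\in(1,2)$ close enough to $1$.

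For a given $T$, the inequality $S_1(\pi^{F_w}(T))\ge S_1(\pi^G(T))$ says that $F_w(T)$ puts at least as much weight on $\{X_5,X_6\}$ as $G(T)$ puts on $X_4$. Since the lotteries form a chain, this in turn implies $\int U\,dF_w(T)\ge\int U\,dG(T)$ for st-monotone $U$. So both dominance relations are equivalent to this single inequality holding for all $T$.

Write $T=(t_1,n,m)$ and $L(z)=(1-z)^nz^m$. The factors involving $s$ cancel, and the inequality becomes
$$\big[4L(a)+L(16a)\big]L(u)\ \ge\ \big[4L(\tfrac79)+wL(\tfrac89)\big]L(v).$$
Dividing by $L(\frac79)L(v)$ and using the definitions of $a$, $u$ and $v$, we get
$$4^{1+\xi n-m}+4^{m-\xi n}-4\ \ge\ w\,2^{-n}(8/7)^m.$$
Put $\psi(x)=2(2^x-2^{-x})^2$ and $x=m-\frac12-\xi n$. Then both relations hold if and only if

$$w\le\inf_{n,m\ge0}\phi(n,m),\qquad\text{where}\quad\phi(n,m)=\psi(x)\,2^n(7/8)^m.\tag{A.13}$$

The inequality $|\sinh y|\ge\frac12|y|e^{|y|/2}$ gives $\psi(x)\ge2(\ln2)^2x^22^{|x|}$. Also $2(7/8)^\xi>3/2$. Hence

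$$\phi(n,m)\ge\tfrac12x^2(3/2)^n.\tag{A.14}$$

*Step 2: the choice of $\xi$.* Let $W_k$ be the finite part of the halting set enumerated in $k$ steps, and put
$$r_k=2^{-8}\Big(1-\sum_{i\in W_k}4^{-i-1}\Big).$$
As in Specker (1949), these computable rationals decrease weakly to a noncomputable limit $r>0$. We choose a computable $\xi$ for which the infimum in (A.13) is $r$.

Let $2\xi=[2;c_1,c_2,\dots]$ be a continued fraction with convergents $P_k/Q_k$ and complete quotients $\zeta_k\in(c_k,c_k+1)$. We use two standard facts (Khinchin (1964)):

- $|P_k-2\xi Q_k|=1/(\zeta_{k+1}Q_k+Q_{k-1})$.
- A fraction $l/n$ with $|2\xi-l/n|<1/(2n^2)$ equals a convergent.

Take $c_1$ large, so that $\xi$ is as close to $1$ as Step 1 requires. Note that $P_0=2$ is even and $P_1=2c_1+1$ is odd. Suppose $c_1,\dots,c_k$ have been chosen and $P_k$ is odd. For $y>0$ define
$$\Phi_k(y)=2^{Q_k}(7/8)^{(P_k+1)/2}\ \psi\Big(\frac1{2(yQ_k+Q_{k-1})}\Big).$$
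This function decreases strictly to zero. Since $P_k\le3Q_k$, it is at least a positive absolute constant times $(3/2)^{Q_k}/((y+1)Q_k)^2$.

As $Q_k\ge c_1$, a large $c_1$ ensures at every stage that $\Phi_k(y)=r_k$ has a solution $y_k>10$. The same bound gives $y_k\to\infty$. By approximating $y_k$, compute an integer $c_{k+1}\in(y_k-5,\ y_k-1)$ whose parity makes $P_{k+1}=c_{k+1}P_k+P_{k-1}$ odd. This defines a computable $\xi$, and hence computable lotteries.

We have $y_k-5<\zeta_{k+1}<y_k$, and $\psi(x)\sim8(\ln2)^2x^2$ as $x\to0$. Therefore

$$\Phi_k(\zeta_{k+1})>r_k\ge r\qquad\text{and}\qquad\Phi_k(\zeta_{k+1})\to r.\tag{A.15}$$

*Step 3: the infimum.* If $n=0$, then $|x|\ge\frac12$, and (A.14) gives $\phi\ge\frac18>r$. If $n\ge1$ and $(2m-1)/n$ is not a convergent of $2\xi$, then $|x|\ge1/(4n)$, and
$$\phi\ge\frac{(3/2)^n}{32n^2}>2^{-7}>r.$$

In the remaining case $(2m-1,\,n)=j(P_k,Q_k)$, with $j$ odd and $k\ge1$. Then
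$$\phi=(7/8)^{1/2}\,\big[2^{Q_k}(7/8)^{P_k/2}\big]^j\ \psi\big(j(P_k/2-\xi Q_k)\big).$$
This increases with $j$. The value $j=1$ occurs because $P_k$ is odd, and it gives $\phi=\Phi_k(\zeta_{k+1})$. By (A.15), the infimum in (A.13) equals $r$.

An algorithm deciding dominance for rational $w$ would compute $r$ by bisection, which is impossible. ■
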